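# Heterogeneous Label Shift: Generic Class Proportions Identify Separable Classes up to Permutation under Finite-Dimensional Transformation Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-modal learning, source and target data often differ in both feature space and label distribution. Methods for this Heterogeneous Label Shift (HLS) problem align the target marginal with a reweighted source marginal. Aligned marginals, however, can hide badly misaligned classes. We prove that generic target class proportions exclude this failure, up to a permutation of the labels. The result assumes separable classes, a hypothesis class of finite VC dimension, and class-conditional distributions related across domains by an element of a finite-dimensional group, such as the affine group. The class-conditional distributions are otherwise arbitrary. We then obtain a nearly linear bound on the target risk, up to permutation, in terms of source error and marginal discrepancy. It applies below an explicit threshold that is exponentially small in the dimensions. Given enough unpaired data, the number of parallel instances needed is independent of the dimension, and one suffices for two classes. Without genericity, finite dimensionality or separability, this number can grow linearly with the dimension.

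## 1. Introduction

Consider transferring a news classifier from Spanish to English. Labeled Spanish articles and unlabeled English articles are plentiful, but few translated pairs are available. The two collections have different features and different topic frequencies. Xu, Tang and Hou (2025) named this problem Heterogeneous Label Shift. Their method minimizes the source error, matches the transformed target marginal to a reweighted source marginal, and uses a few unlabeled parallel instances to prevent negative transfer.

Three obstacles stand between this method and a guarantee. (1) Marginal matching is necessary for aligning the classes, but it is not sufficient, because a symmetry of the marginal may move part of one class into another. (2) The available bounds contain the conditional error gap or the target risk, and estimating either requires target labels. (3) The number of parallel instances appears in none of these bounds, so it is unclear why a few should be enough.

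We show that the label shift itself can remove these obstacles. Suppose that the classes are separable and that the domains are related by an element of a finite-dimensional group. An adversary may choose the class-conditional distributions so that harmful symmetries appear at any given class proportions. We prove that it cannot do so for a set of proportions of positive measure. An arbitrarily small random shift of the target proportions therefore destroys every symmetry that splits a class. This is so even for two classes, where a single random number must break the symmetries in a group of arbitrarily large dimension.

Our contributions are as follows. The first two use the assumptions just stated and a hypothesis class of finite VC dimension.

- We prove that, for almost all target proportions, marginal alignment is equivalent to class-conditional alignment up to a permutation. A quantitative version bounds the target risk by observable quantities, once these are below an exponentially small threshold.
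- We give a computationally unrestricted algorithm whose risk and weight error decay at nearly the parametric rate, once the unpaired samples are exponentially large in the dimensions. In the limit of many unpaired samples, it has the optimal worst-case success probability for every number of parallel instances.
- We prove lower bounds showing that none of genericity, finite dimensionality and separability can be dropped.

## 2. Related Works

**Label shift.** Lipton et al. (2018) estimate importance weights when the class-conditional distributions are already aligned. Tachet des Combes et al. (2020) proposed reweighted marginal matching for learning such an alignment, and Xu et al. (2025) extended it to heterogeneous spaces. Their sufficient conditions involve the target labels, as does the bound of Ben-David et al. (2010). Zhao et al. (2019) show that aligned marginals and zero source error do not suffice in general. Kirchmeyer et al. (2022) obtain conditional alignment from optimal transport under geometric assumptions relating the domains. Roberts et al. (2022) use label shift as a signal for discovering classes, by comparing several unlabeled domains in one feature space. We have a single unlabeled domain, in unknown coordinates.

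**Identifiability of heterogeneous alignment.** Gulrajani and Hashimoto (2022) relate spurious alignments to symmetries of the data and exclude linear symmetries through moment conditions. We adopt their viewpoint. Timilsina et al. (2024) allow modality-specific components, and use independence or support conditions, or else as many pairs as there are shared dimensions. Shrestha et al. (2026) need one pair when the map has a structurally sparse Jacobian. Closest to our work, Syrota et al. (2026) show that an open dense set of smooth positive densities on a compact manifold has no nontrivial isometric symmetry, and they prove consistency without a rate.

These works recover the map itself, which is more than we ask. In exchange, we keep the class-conditional distributions fixed, with no smoothness, moment or margin condition, and perturb only $k-1$ numbers. Our bounds are explicit and cover noncompact groups.

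**Learning a permutation.** Castelli and Cover (1995) and Dan et al. (2018) use a few supervised examples to name the components of a mixture learned from unlabeled data. The last step of our algorithm uses this idea. Our contribution is the proof that only a permutation remains to be learned.

## 3. Problem Setting and Concepts

### 3.1. Problem Setting

Let $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$. Fixed encoders place the two modalities in a measurable space $\mathcal X$, where they are not yet aligned. Table 1 lists the notation.

| Notation | Definition |
|---|---|
| $P_y,\ Q_y$ | source and target distributions of class $y$ |
| $q$ | target label distribution |
| $Q_q=\sum_y q_yQ_y$ | target marginal |
| $P_v=\sum_y v_yP_y$ | source marginal reweighted to proportions $v$ |
| $g\nu$ | image of the measure $\nu$ under the map $g$ |
| $\Delta_\rho$ | probability vectors with all entries at least $\rho$ |
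| $\mathrm{err}_s(h)=\max_yP_y(h\ne y)$ | source error |
| $R_t(f)=\sum_yq_yQ_y(f\ne y)$ | target risk |

*Table 1.* Main notation.

*Problem 1 (HLS).* The learner receives three independent samples: a labeled source sample, $n_t$ points from $Q_q$, and $n_p$ unlabeled parallel instances $(x_s^i,x_t^i)$. The pairs are i.i.d. Each has a hidden label $Y_i$ drawn from a fixed distribution $p$. Given $Y_i=y$, its components have laws $P_y$ and $Q_y$, with arbitrary dependence. The goal is a classifier with small target risk.

### 3.2. Concepts

● *Feature Transformations.* Let $\mathcal G$ be a group of bimeasurable bijections of $\mathcal X$. Let $\mathcal H$ be a class of measurable maps $\mathcal X\to\mathcal Y$ that is closed under $h\mapsto h\circ g$ for $g\in\mathcal G$. A source transformation in $\mathcal G$ can then be absorbed into the classifier, so we transform only the target. Following Xu et al. (2025), $T$ achieves *Heterogeneous Feature Alignment* (HFA) if $TQ_y=P_y$ for all $y$. The classes are *separable* if $\mathrm{err}_s(h)=0$ for some $h\in\mathcal H$.

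For example, let the modalities be injective affine images, in $\mathbb R^{d_s}$ and $\mathbb R^{d_t}$, of a latent vector with fixed class-conditional laws. After padding with zeros to a common dimension, an invertible affine map achieves HFA.

● *Dimensions.* Let $\mathcal A=\{h^{-1}(y):h\in\mathcal H,\ y\in\mathcal Y\}$.

**Definition 3.1.** The pair $(\mathcal G,\mathcal H)$ is *finite-dimensional* if there are integers $V,D\ge1$ such that $\mathcal A$ has VC dimension at most $V$, and the family of sets
$$\{(x,A)\in\mathcal X\times\mathcal A:\ gx\in A\},\qquad g\in\mathcal G,$$
has VC dimension at most $D$.

By Goldberg and Jerrum (1995), this holds whenever $\mathcal G$ and $\mathcal H$ are semialgebraic families. An example is the affine group with ReLU networks of a fixed fully connected architecture. For the affine group of $\mathbb R^d$ and linear classifiers, $V=O(kd\log k)$ and $D=O(d^2\log k)$. We assume the usual measurability conditions for suprema over VC classes.

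● *Discrepancy.* Our discriminators combine several hypotheses.

**Definition 3.2.** An *$r$-test* is a function $\phi(h_1(x),\dots,h_r(x))$ with $h_i\in\mathcal H$ and $\phi:\mathcal Y^r\to[0,1]$. For a signed measure $\nu$, let $\|\nu\|_r=\sup_f|\int f\,d\nu|$, where $f$ ranges over $r$-tests.

This seminorm is $\mathcal G$-invariant. For probability measures, $\|P-Q\|_r\le d_{TV}(P,Q)\le\sqrt{2d_{JS}(P\|Q)}$. Our risk bound therefore also holds with the Jensen–Shannon objective of adversarial training.

## 4. Theoretical Analysis of HLS

We say that $q$ *avoids* a set $U\subset\mathbb R$ if $\log(q_y/q_{y'})\notin U$ for all $y\ne y'$. All proofs are in Appendix A.

### 4.1. Error Decomposition Theorem

**Theorem 4.1.** *Let $(\mathcal G,\mathcal H)$ be finite-dimensional. Fix $\alpha,\gamma\in(0,1)$ and $\rho\in(0,1/k]$, and put*
$$b=\lceil16k/\alpha\rceil,\quad m=(b+1)D(V+1)+1,\quad r=3m+2,\quad \eta_0=(\gamma\rho^{5m})^b.$$
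*For any $P_1,\dots,P_k$ there is a Borel set $U\subset\mathbb R$ of Lebesgue measure at most $\gamma$ with the following property. Take any $Q_1,\dots,Q_k$ and any $q\in\Delta_\rho$ that avoids $U$. For $h\in\mathcal H$, $T\in\mathcal G$ and $v\in\Delta_\rho$, let*
$$\mathcal E=\mathrm{err}_s(h)+\|TQ_q-P_v\|_r+\xi,\qquad \xi=\inf_{T^*\in\mathcal G}\max_y\|T^*Q_y-P_y\|_r.$$
*If $\mathcal E\le\eta_0$, there is a permutation $\pi$ of $\mathcal Y$ such that, for every $y$,*
$$\max\Big\{Q_y\big(h\circ T\ne\pi(y)\big),\ \ \|TQ_y-P_{\pi(y)}\|_{r-1},\ \ |q_y-v_{\pi(y)}|\Big\}\le\mathcal E^{1-\alpha}.\tag{1}$$
*In particular, $R_t(\pi^{-1}\circ h\circ T)\le\mathcal E^{1-\alpha}$.*

The first two terms of $\mathcal E$ can be estimated from unpaired data. The third measures misspecification of the group. It does not depend on the learned $T$, and it vanishes if any element of $\mathcal G$ achieves HFA.

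The exponent in (1) cannot exceed 1, as the case of identical domains shows. The threshold $\eta_0$ does not depend on the distributions, but it is exponentially small in $DV$. The theorem therefore tolerates only a very small class overlap or misspecification.

A random $q$ whose log-odds have densities bounded by $\Lambda$ avoids $U$ with probability at least $1-k^2\Lambda\gamma$. For instance, start from any positive $q^0$ and set $q_y\propto q_y^0e^{sZ_y}$, with $s>0$ and independent $Z_y$ uniform on $[0,1]$. Then $\Lambda\le1/s$. The randomness must be in the target proportions, since the source proportions do not enter the theorem.

### 4.2. Heterogeneous Feature Alignment

Lemma 4.4 of Xu et al. (2025) shows that reweighted marginal alignment is necessary for HFA. Theorem 4.1 gives a converse.

**Corollary 4.2** (Sufficient condition for HFA up to permutation). *Let $(\mathcal G,\mathcal H)$ be finite-dimensional, let the classes be separable, and suppose that some element of $\mathcal G$ achieves HFA. Then for Lebesgue-almost every $q$, all $T\in\mathcal G$ and all strictly positive probability vectors $v$,*
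$$TQ_q=P_v\iff\text{for some permutation }\pi,\ \ TQ_y=P_{\pi(y)}\ \text{ and }\ v_{\pi(y)}=q_y\ \text{ for all }y.$$

The proof of Theorem 4.1 counts compositions. A map that aligns two mixtures of separable classes multiplies mass by a factor that depends only on the labels before and after the map. Compose $m$ such maps, taken at unrelated proportions. The total factor at a point, together with its final label, then reveals every label that the point visited.

If class-splitting maps existed for many proportions, this would produce an $m$-parameter family of distinguishable elements of $\mathcal G$. For large $m$, the group is too small to contain such a family. The argument uses the classical chain rule for Radon–Nikodym derivatives and is in the spirit of growth arguments in group theory.

## 5. Algorithm

### 5.1. Alignment Followed by Relabeling

Let $\hat P_y$ and $\hat Q$ be the empirical distributions of source class $y$ and of the target sample. Condition on the source class sizes, and let $n$ be the minimum of these sizes and $n_t$.

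**Algorithm 1.**

1. Find $(\hat h,\hat T,\hat v)\in\mathcal H\times\mathcal G\times\Delta_\rho$ that minimizes $\max_y\hat P_y(h\ne y)+\|T\hat Q-\hat P_v\|_r$ to within $1/n$.
2. Draw $\hat\pi$ uniformly among the permutations with $\hat\pi(\hat h(x_s^i))=\hat h(\hat Tx_t^i)$ for all $i\le n_p$. If there is none, choose it arbitrarily.
3. Return $\hat f=\hat\pi^{-1}\circ\hat h\circ\hat T$ and $\hat q_y=\hat v_{\hat\pi(y)}$.

We do not claim that Step 1 can be carried out efficiently.

### 5.2. The Number of Parallel Instances

Let $M$ be the number of classes missing from $Y_1,\dots,Y_{n_p}$, and put $\Psi=\mathbb E[1/M!]$.

**Theorem 5.1.** *In the setting of Theorem 4.1, let $q\in\Delta_\rho$ avoid $U$. For $\delta\in(0,1)$ and a universal constant $C$, put*
$$e_n=2\Big(\inf_{h\in\mathcal H}\mathrm{err}_s(h)+\xi\Big)+Ck^r\sqrt{\frac{Vr\log r+\log(k/\delta)}{n}}.$$
*If $e_n\le\eta_0$, then with probability at least $\Psi-\delta-2n_pe_n^{1-\alpha}$,*
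$$R_t(\hat f)\le e_n^{1-\alpha}\qquad\text{and}\qquad\max_y|\hat q_y-q_y|\le e_n^{1-\alpha}.$$

Under the assumptions of Corollary 4.2, the first term of $e_n$ vanishes. Both errors are then $O(n^{-(1-\alpha)/2})$, with a constant that is exponential in $DV$ but independent of the distributions.

The quantity $\Psi$ does not involve the dimensions. For $k=2$, a single pair gives $\Psi=1$. In general, $\Psi\ge1-k\exp(-n_p\min_yp_y)$. For uniform $p$ and large $k$, it passes from 0 to 1 at the coupon collector's threshold $n_p\sim k\log k$. No learner can guarantee more than $\Psi$.

**Theorem 5.2.** *Let $\rho<1/k$, and let $u_1,\dots,u_k$ be the standard basis of $\mathbb R^k$. Put $P_y=\delta_{u_y}$ and $Q_y=\delta_{u_{\pi(y)}}$ for a uniformly random permutation $\pi$, and draw $q$ independently and uniformly from $\Delta_\rho$. For all unpaired sample sizes, every learner attains target risk below $\rho$ with probability at most $\Psi$.*

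## 6. Analysis of the Assumptions

### 6.1. Ablation of the Assumptions

We remove the three main assumptions one at a time.

**Theorem 6.1.** *Let $k=2$, let $q$ be strictly positive, and let $d\ge1$. There is $c(q)>0$ with the following property. In each setting below, there is a random HLS instance in which some $T^*\in\mathcal G$ achieves HFA and the pairs satisfy $x_s=T^*x_t$, yet every learner has expected excess risk over the Bayes rule of at least $c(q)(1-n_p/d)$. This holds even if the learner knows $P_1,P_2,q$ and $Q_q$.*

*(a) Without genericity. The maps are orthogonal on $\mathbb R^{3d}$ and the classes are linearly separable, but the source depends on $q$.*

*(b) Without finite $D$. The source does not depend on $q$, the classes are separable and $V=2d$. The group acts by independent piecewise linear homeomorphisms on $d$ intervals.*

*(c) Without separability. The source does not depend on $q$, the maps are orthogonal on $\mathbb R^{2d}$, and the Bayes rule is a halfspace.*

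Part (a) includes the case in which $q$ equals the source label distribution. For linear maps and linearly separable binary classes, transfer without label shift can thus require $\Omega(d)$ pairs. After an arbitrarily small random shift, one pair suffices, given enough unpaired data.

### 6.2. Sensitivity to the Size of the Shift

Smaller shifts require more unpaired data. For Gaussian halfspaces we can determine the trade-off up to constants, and no exponential factor appears.

**Theorem 6.2.** *Let $d\ge50$, and let $P_1,P_2$ be $N(0,I_d)$ conditioned on $x_1>0$ and on $x_1<0$. Let $Q_y=OP_y$ for an unknown orthogonal $O$, and let $q=(\frac{1+s}2,\frac{1-s}2)$ with $0<|s|\le\frac12$. The pairs are $(x,Ox)$ with $x\sim N(0,I_d)$.*

*(i) With one pair, a learner that knows the source attains expected risk at most $4\sqrt{d/(s^2n_t)}$.*

*(ii) If $n_p+s^2n_t\le d/50$ and $O$ is uniformly random, every learner has risk above $1/20$ with probability at least $1/2$.*

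## 7. Conclusion

For separable classes related by a finite-dimensional group, generic target proportions make reweighted marginal alignment identify the classes up to their names. Parallel instances are then needed only to supply the names. We have not determined whether the exponential dependence of the unpaired sample size on the dimensions is necessary, or whether an efficient algorithm exists. Theorem 6.1(b) shows that the guarantee does not extend to general piecewise linear encoders.

## A. Omitted Proofs

### A.1. Alignment at a Single Scale

Throughout this subsection, fix $h\in\mathcal H$ and measures $P_y$ with $P_y(h=y)=1$. Put $\mu=\frac1k\sum_yP_y$, so that $dP_q=k\,q_{h(x)}\,d\mu$. Let $L=\rho^{-m}$, fix an integer $N\ge L^4$, and set
$$\eta=N^{-b},\qquad\sigma=N^{10}\eta,\qquad\kappa=N^{15k}\eta.$$
Since $m\ge b\ge16k$ and $\rho\le1/k$, we have
$$L\ge\max\{k^m,\ 8m+8,\ 12k^3\rho^{-2}\}\qquad\text{and}\qquad\kappa\le k^{-2}.$$
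We use these inequalities to absorb constants into powers of $N$.

A *match* is a triple $(g,q,v)\in\mathcal G\times\Delta_\rho\times\Delta_\rho$ with $\|gP_q-P_v\|_r\le\eta$.

**Proposition A.1.** *There is a finite union of intervals $U_N$, of total length at most $1/N$, with the following property. For every match $(g,q,v)$ in which $q$ avoids $U_N$, some permutation $\pi$ satisfies $P_y(h\circ g\ne\pi(y))\le k^2\kappa$ for all $y$.*

#### A.1.1. Composing matches

A *word* of length $\ell\le m$ is a sequence of matches $(g_j,q^j,v^j)$, $j=1,\dots,\ell$, called its letters. Put $w_j=g_j\cdots g_1$ and $w_0=\mathrm{id}$. We write $w$ both for the word and for the product $w_\ell$. The *itinerary* of a point $x$ is $(y_0,\dots,y_\ell)$, where $y_j=h(w_jx)$. Define
$$J_w(x)=\prod_{j=1}^{\ell}\frac{q^j_{y_{j-1}}}{v^j_{y_j}}\in[L^{-1},L].$$

**Lemma A.2** (Change of variables). *For every word $w$ and every $(2m+2)$-test $f$,*
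$$\Big|\int(f\circ w)J_w\,d\mu-\int f\,d\mu\Big|\le N\eta.\tag{2}$$
*If $\mathbf 1_B$ is such a test, then*
$$\mu(w^{-1}B)\le N\mu(B)+N^2\eta,\qquad\mu(B)\le N\mu(w^{-1}B)+N^2\eta.\tag{3}$$

*Proof.* Let $u_j$ be the word formed by letters $j+1,\dots,\ell$, and put $F_j=(f\circ u_j)J_{u_j}$. Then $F_\ell=f$ and $F_0=(f\circ w)J_w$. Moreover,
$$F_{j-1}(x)=F_j(g_jx)\,\frac{q^j_{h(x)}}{v^j_{h(g_jx)}}.$$
It follows that
$$\int F_{j-1}\,d\mu-\int F_j\,d\mu=\int\frac{F_j(x)}{k\,v^j_{h(x)}}\ d\big(g_jP_{q^j}-P_{v^j}\big)(x).$$
The last integrand takes values in $[0,L]$ and depends on at most $(2m+2)+m=r$ hypotheses. The difference is therefore at most $L\eta$ in absolute value. Summing over $j$ gives (2), since $mL\le N$. The inequalities (3) follow from (2) and $L^{-1}\le J_w\le L$. ∎

**Lemma A.3** (Collision). *Among any $N^m$ words there are two, $w$ and $\tilde w$, such that*
$$\mu(w^{-1}A\,\triangle\,\tilde w^{-1}A)\le N^3\eta\qquad\text{for all }A\in\mathcal A.\tag{4}$$

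*Proof.* We use the bound of Haussler (1995). Under any probability measure, a class of VC dimension at most $V'\ge1$ has an $\epsilon$-net, for the measure of the symmetric difference, of size at most $e(V'+1)(2e/\epsilon)^{V'}\le(30/\epsilon)^{V'}$.

Take an $\eta$-net $\mathcal N\subset\mathcal A$ under $\mu$ with $|\mathcal N|\le(30/\eta)^V$. Next cover the family in Definition 3.1 at radius $\eta/|\mathcal N|$, under the product of $\mu$ and the uniform law on $\mathcal N$. The number of balls needed is at most
$$(30/\eta)^{(V+1)D}\le N^{(b+1)(V+1)D}=N^{m-1}.$$
Two of the words therefore lie in the same ball, and they satisfy
$$\sum_{A'\in\mathcal N}\mu(w^{-1}A'\,\triangle\,\tilde w^{-1}A')\le2\eta.$$
Given $A\in\mathcal A$, choose $A'\in\mathcal N$ with $\mu(A\triangle A')\le\eta$. Apply (3) to $A\triangle A'$ for both words. The left side of (4) is then at most $2\eta+2(N\eta+N^2\eta)\le N^3\eta$. ∎

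#### A.1.2. Decoding itineraries

Partition $[\log\rho,0]^{2k}$ into at most $N^{8k}$ *boxes* of side at most $N^{-3}$. Fix a reference point $(a,c)\in\mathbb R^k\times\mathbb R^k$ in each box. A match lies in the box that contains $(\log q,\log v)$.

Given a sequence of $\ell$ boxes with reference points $(a^j,c^j)$, the *score* of $(y_0,\dots,y_\ell)\in\mathcal Y^{\ell+1}$ is
$$\sum_{j=1}^\ell\big(a^j_{y_{j-1}}-c^j_{y_j}\big).$$
The sequence of boxes is *decodable* if any two distinct label sequences with the same last label have scores at least $N^{-2}$ apart. The empty sequence is decodable.

Define two pseudometrics on matches by
$$d_+=\mu(h\circ g\ne h\circ\tilde g),\qquad d_-=\mu(h\circ g^{-1}\ne h\circ\tilde g^{-1}).$$
A box is *$d_+$-rich* if it contains $N$ matches whose pairwise $d_+$-distances exceed $\sigma$. Define *$d_-$-rich* in the same way.

**Lemma A.4.** *No decodable sequence of $m$ boxes consists entirely of $d_+$-rich boxes, or entirely of $d_-$-rich boxes.*

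*Proof.* Suppose such a sequence exists. Choose the $N$ separated matches in each box, and form the $N^m$ words whose $j$th letter is one of those chosen in the $j$th box. By Lemma A.3, two distinct words $w,\tilde w$ satisfy (4). In particular,
$$\mu(h'\circ w\ne h'\circ\tilde w)\le kN^3\eta\qquad\text{for all }h'\in\mathcal H.\tag{5}$$

*Step 1: the two itineraries agree outside a small set.* Fix distinct label sequences $\mathbf y,\tilde{\mathbf y}$ with the same last label. Let $E$ be the set of points with itinerary $\mathbf y$ under $w$ and $\tilde{\mathbf y}$ under $\tilde w$.

On $E$, the functions $J_w$ and $J_{\tilde w}$ take constant values $J$ and $\tilde J$. Their logarithms are within $2mN^{-3}$ of the respective scores. Decodability gives
$$|J-\tilde J|\ge L^{-1}\big(N^{-2}-4mN^{-3}\big)\ge N^{-3}.$$

The set $wE$ is an intersection of $2m+2$ members of $\mathcal A$. By (4), the set $E'=\tilde w^{-1}(wE)$ satisfies $\mu(E\triangle E')\le(2m+2)N^3\eta$. Applying (2) to $f=\mathbf 1_{wE}$ for both words gives
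$$\Big|\int_EJ_w\,d\mu-\int_{E'}J_{\tilde w}\,d\mu\Big|\le2N\eta.$$
Consequently
$$|J-\tilde J|\,\mu(E)\le2N\eta+L(2m+2)N^3\eta\le N^4\eta,$$
and so $\mu(E)\le N^7\eta$.

Let $Z$ be the set on which the two itineraries differ. Sum over $\mathbf y,\tilde{\mathbf y}$, and use (5) for the points whose last labels differ. This gives
$$\mu(Z)\le k^{2m+2}N^7\eta+kN^3\eta\le\tfrac12N^8\eta.$$

*Step 2: the $d_+$-rich case.* Let $j$ be the first position at which the letters differ, so that $w_{j-1}=\tilde w_{j-1}$. Put $B=\{h\circ g_j\ne h\circ\tilde g_j\}$. Then $w_{j-1}^{-1}B\subset Z$, and (3) gives $\mu(B)\le N^9\eta+N^2\eta\le\sigma$. This contradicts the separation of the two letters.

*Step 3: the $d_-$-rich case.* Let $j$ be the last position at which the letters differ, so that $w=uw_j$ and $\tilde w=u\tilde w_j$ for a common $u\in\mathcal G$. Put
$$B=\{h\circ g_j^{-1}\ne h\circ\tilde g_j^{-1}\},\qquad h'=h\circ\tilde g_j^{-1}\circ u^{-1}.$$
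Since $h'\circ\tilde w=h\circ\tilde w_{j-1}$,
$$w_j^{-1}B=\{h\circ w_{j-1}\ne h'\circ w\}\subset Z\cup\{h'\circ w\ne h'\circ\tilde w\}.$$
By (5), this set has measure at most $N^8\eta$. Again (3) gives $\mu(B)\le\sigma$, a contradiction. ∎

#### A.1.3. Matches that split a class

A match has *type* $(y,y',z)$, where $y\ne y'$, if both $\{h=y,\ h\circ g=z\}$ and $\{h=y',\ h\circ g=z\}$ have $\mu$-measure at least $\kappa$. A match may have several types or none.

**Lemma A.5.** *If two matches of type $(y,y',z)$ are within $2\sigma$ in both $d_+$ and $d_-$, then*
$$\big|\log(q_y/q_{y'})-\log(\tilde q_y/\tilde q_{y'})\big|\le\frac{8\sigma}{\rho^2\kappa}.$$

*Proof.* Put $E=\{h=y,\ h\circ g=z\}$ and $J=q_y/v_z$. Define $\tilde E$ and $\tilde J$ in the same way for the second match. By (2), $|J\mu(E)-\mu(gE)|\le\sigma$, and likewise for the second match.

The bound on $d_+$ gives $|\mu(E)-\mu(\tilde E)|\le2\sigma$. Since $gE=\{h\circ g^{-1}=y,\ h=z\}$, the bound on $d_-$ gives $|\mu(gE)-\mu(\tilde g\tilde E)|\le2\sigma$. Hence
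$$|J-\tilde J|\,\mu(E)\le4\sigma+2\sigma/\rho\le4\sigma/\rho.$$
As $J,\tilde J\ge\rho$ and $\mu(E)\ge\kappa$, we obtain
$$\big|\log(q_y/v_z)-\log(\tilde q_y/\tilde v_z)\big|\le\frac{4\sigma}{\rho^2\kappa}.$$
The same holds with $y'$ in place of $y$. Subtracting eliminates $v_z$ and $\tilde v_z$. ∎

#### A.1.4. Proof of Proposition A.1

*Rich boxes.* Among the decodable sequences of at most $m$ $d_+$-rich boxes, take a longest one. By Lemma A.4, its length $\ell$ is at most $m-1$. Let $\Sigma$ be the set of differences between its scores, so that $|\Sigma|\le k^{2m}$.

Append any $d_+$-rich box, with reference point $(a,c)$. The result is not decodable. So two distinct label sequences with $y_{\ell+1}=\tilde y_{\ell+1}$ have scores less than $N^{-2}$ apart.

The terms involving $c$ cancel in their difference. If $y_\ell=\tilde y_\ell$, the terms involving $a$ would also cancel, contradicting the decodability of the original sequence. Hence $y_\ell\ne\tilde y_\ell$, and $a_{y_\ell}-a_{\tilde y_\ell}$ is within $N^{-2}$ of $\Sigma$.

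Every match in a $d_+$-rich box therefore has some $\log(q_y/q_{y'})$, $y\ne y'$, within $2N^{-2}$ of $\Sigma$. Put this neighborhood of $\Sigma$ into $U_N$, and repeat the construction for $d_-$. The total length used is at most $8k^{2m}N^{-2}\le1/(2N)$.

*Other boxes.* Consider a box that is rich in neither sense. In each pseudometric, its matches are covered by fewer than $N$ balls of radius $\sigma$. They thus fall into at most $N^2$ clusters of diameter at most $2\sigma$ in both pseudometrics.

By Lemma A.5, for each cluster and each type $(y,y',z)$, the values $\log(q_y/q_{y'})$ of the matches of that type lie in an interval of length $8\sigma/(\rho^2\kappa)$. Put all these intervals into $U_N$. Their total length is at most
$$N^{8k}\cdot N^2\cdot k^3\cdot8\rho^{-2}N^{10-15k}\le\tfrac12N^{13-7k}\le\frac1{2N}.$$

*The permutation.* If $q$ avoids $U_N$, the match $(g,q,v)$ has no type. Call a cell $\{h=y,\ h\circ g=z\}$ *large* if its measure is at least $\kappa$.

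Every $y$ occurs in a large cell, because $\mu(h=y)=1/k$ and $\kappa\le k^{-2}$. Every $z$ occurs in at most one large cell, because the match has no type. The large cells therefore form the graph of a permutation $\pi$. Finally,
$$P_y(h\circ g\ne\pi(y))=k\,\mu\big(h=y,\ h\circ g\ne\pi(y)\big)\le k^2\kappa.\qquad∎$$

### A.2. Proof of Theorem 4.1

**The exceptional set.** Let $N_0$ be the least power of two that is at least $2\rho^{-4m}/\gamma$. Consider each power of two $N\ge N_0$ for which some hypothesis has source error at most $N^{-b}/3$. Fix such a hypothesis $h_N$ and put $P'_y=P_y(\,\cdot\mid h_N=y)$. Let $U_N$ be the set that Proposition A.1 gives for $h_N$ and $(P'_y)$.

The union $U$ of these sets has measure at most $2/N_0\le\gamma$. It does not depend on the target.

**Bounding the classification error.** Suppose that $\mathcal E<\eta/3$, where $\eta=N^{-b}$ for a power of two $N\ge N_0$. Then $h_N$ exists, and $d_{TV}(P_y,P'_y)\le\eta/3$. Choose $T^*\in\mathcal G$ with
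$$\|TQ_q-P_v\|_r+\max_y\|T^*Q_y-P_y\|_r\le\eta/3,$$
and put $g=T(T^*)^{-1}$. Invariance and the triangle inequality give $\|gP'_q-P'_v\|_r\le\eta$.

Proposition A.1 now provides a permutation $\pi$ with $(gP'_y)(h_N\ne\pi(y))\le k^2\kappa$. Since $TQ_y=gT^*Q_y$,
$$(TQ_y)(h_N\ne\pi(y))\le k^2\kappa+\eta.$$
Moreover, $(TQ_q)(h\ne h_N)\le P_v(h\ne h_N)+\eta/3\le\eta$. Hence
$$(TQ_y)(h\ne\pi(y))\le k^2\kappa+\eta+\eta/\rho\le3k^2\kappa=:\epsilon.$$

**Bounding the alignment and weight errors.** Let $f$ be an $(r-1)$-test. Then $f\,\mathbf 1[h=\pi(y)]$ is an $r$-test. Its integral under $TQ_q$ is within $\epsilon$ of $q_y\int f\,d(TQ_y)$. Its integral under $P_v$ is within $\eta/3$ of $v_{\pi(y)}\int f\,dP_{\pi(y)}$. The two integrals differ by at most $\eta/3$, so
$$\Big|q_y\int f\,d(TQ_y)-v_{\pi(y)}\int f\,dP_{\pi(y)}\Big|\le2\epsilon.$$
Taking $f=1$ gives $|q_y-v_{\pi(y)}|\le2\epsilon$. It follows that $\|TQ_y-P_{\pi(y)}\|_{r-1}\le4\epsilon/\rho$. All three quantities in (1) are thus at most
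$$12k^2\kappa/\rho\le N^{15k+1-b}.$$

**Choosing the scale.** Since $N_0<4\rho^{-4m}/\gamma$ and $\rho^m<1/12$, we have $\mathcal E\le\eta_0<N_0^{-b}/3$.

If $\mathcal E>0$, take the largest power of two $N$ with $\mathcal E<N^{-b}/3$. Then $N\ge N_0$ and $\mathcal E\ge(2N)^{-b}/3\ge N^{-b-1}$. Because $\alpha(b+1)\ge16k\ge15k+2$,
$$N^{15k+1-b}\le N^{-(b+1)(1-\alpha)}\le\mathcal E^{1-\alpha}.$$

If $\mathcal E=0$, let $N\to\infty$ and take a permutation that occurs infinitely often. ∎

### A.3. Proof of Corollary 4.2

The implication from right to left is immediate. For the converse, let $U^{(j)}$, $j\ge k$, be the set from Theorem 4.1 with $\alpha=1/2$, $\rho=1/j$ and $\gamma=2^{-j}$. By the Borel–Cantelli lemma, almost every real number lies in only finitely many $U^{(j)}$. Almost every $q$ is therefore strictly positive and avoids $U^{(j)}$ for all large $j$.

Fix such a $q$, and suppose that $TQ_q=P_v$. Choose $j$ so large that $q$ avoids $U^{(j)}$ and $q,v\in\Delta_{1/j}$. For a separating hypothesis $h$ we have $\mathcal E=0$. So for some permutation $\pi$, each $TQ_y$ is concentrated on $\{h=\pi(y)\}$.

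Restricting $TQ_q=P_v$ to this set gives $q_yTQ_y=v_{\pi(y)}P_{\pi(y)}$. Comparing total masses completes the proof. ∎

### A.4. Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* We use two standard facts.

- Intersections of $r$ members of $\mathcal A$ have VC dimension at most $2Vr\log_2(3r)$ (Blumer et al., 1989).
- Over a class of VC dimension $V'$, empirical probabilities from at least $n$ points are uniformly within $C'\sqrt{(V'+\log(1/\delta))/n}$ of the true ones, with probability at least $1-\delta$ (Talagrand, 1994).

An $r$-test is a combination of $k^r$ indicators of such intersections, with coefficients in $[0,1]$. Take a union bound over the $k+1$ samples. With probability at least $1-\delta$, the deviations $\|\hat P_y-P_y\|_r$ and $\|\hat Q-Q_q\|_r$ are all at most
$$\epsilon'=C''k^r\sqrt{\frac{Vr\log r+\log(k/\delta)}{n}}\ge\frac1n.$$

On this event, the objective in Step 1 is uniformly within $3\epsilon'$ of its population version. Taking $v=q$ shows that the population infimum is at most $\inf_h\mathrm{err}_s(h)+\xi$. The output of Step 1 therefore satisfies
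$$\mathcal E\le\inf_h\mathrm{err}_s(h)+2\xi+7\epsilon'\le e_n.$$
Let $\pi$ be the permutation from Theorem 4.1.

The pairs are independent of Step 1. Except with probability $2n_pe_n^{1-\alpha}$, they all satisfy $\hat h(x_s^i)=Y_i$ and $\hat h(\hat Tx_t^i)=\pi(Y_i)$. In that case exactly $M!$ permutations are consistent with them, and $\pi$ is one of these. Thus $\hat\pi=\pi$ with conditional probability at least $\Psi-2n_pe_n^{1-\alpha}$. When this happens, (1) gives both bounds. ∎

*Proof of Theorem 5.2.* The target marginal is determined by the vector $q\circ\pi^{-1}$. This vector is independent of $\pi$, because $q$ is exchangeable. The pairs reveal only the values $\pi(Y_i)$. Given all the data, $\pi$ is therefore uniform on $M!$ permutations.

A classifier with risk below $\rho$ labels every atom correctly, and so it determines $\pi$. Its conditional probability of success is at most $1/M!$. ∎

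### A.5. Proof of Theorem 6.1

Take a space $X_0$ with class distributions $P_1^0,P_2^0$, and an involution $F$ that preserves $P_q^0$. Suppose that the Bayes rule is almost surely unique and is not almost surely $F$-invariant. Then the excess risks of $f$ and $f\circ F$ have average at least some $c>0$, uniformly over classifiers $f$ on $X_0$.

Form $d$ disjoint copies of $X_0$, called blocks. Let $P_y$ choose a block uniformly and then draw from $P_y^0$. Let $T^*$ act on each block as $F$ or as the identity, according to independent fair coins, and put $Q_y=T^*P_y$. Since $T^*$ is an involution, it achieves HFA. Also $Q_q=P_q$ for every outcome of the coins.

If no pair falls in a block, its coin is independent of the data, and the block contributes expected excess risk at least $c/d$. At least $d-n_p$ blocks contain no pair. It remains to specify $X_0$ and $F$ in each setting.

*(a)* Assume $q_1\le q_2$ by symmetry. Let $X_0=\{u,u',u''\}$, and put
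$$P_1^0=\delta_u,\qquad P_2^0=\frac{q_1}{q_2}\delta_{u'}+\Big(1-\frac{q_1}{q_2}\Big)\delta_{u''}.$$
Let $F$ exchange $u$ and $u'$, which both have mass $q_1$. Place the $3d$ atoms at the standard basis of $\mathbb R^{3d}$. Then $T^*$ is a permutation matrix and the classes are linearly separable.

*(b)* Let $P_1^0,P_2^0$ be uniform on the two halves of $[0,1]$. Let $\Phi$ be the distribution function of $P_q^0$, and put $F=\Phi^{-1}\circ(1-\Phi)$. This piecewise linear involution preserves $P_q^0$. It changes the label on a set of mass $2\min(q_1,q_2)$.

Let $\mathcal H$ consist of the classifiers that are a threshold, of either orientation, on each block. This class is $\mathcal G$-invariant, separates the classes, and has $V=2d$.

*(c)* On the unit circle, let $P_1^0$ and $P_2^0$ have densities $1+\cos\theta$ and $1+\sin\theta$ with respect to the uniform law. Let $F$ be the reflection that fixes the direction $(q_1,q_2)$. It preserves $P_q^0$.

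The Bayes rule predicts class 1 where $q_1-q_2+q_1\cos\theta-q_2\sin\theta>0$. This is a proper nonempty arc, since $|q_1-q_2|<\sqrt{q_1^2+q_2^2}$. Its center has direction $(q_1,-q_2)$, which $F$ moves. Place the $d$ circles in orthogonal planes of $\mathbb R^{2d}$. Then $T^*$ is orthogonal and the Bayes rule is a halfspace. ∎

### A.6. Proof of Theorem 6.2

Let $\theta$ be the first column of $O$. Relative to $N(0,I_d)$, the target marginal has density $1+s\,\mathrm{sign}\langle\theta,x\rangle\in[\frac12,\frac32]$. Two homogeneous halfspaces whose normals form an angle $\varphi$ disagree with Gaussian probability $\varphi/\pi$.

*(i)* The target mean is $\mu_0=s\sqrt{2/\pi}\,\theta$, and the sample mean $\bar x$ satisfies $\mathbb E\|\bar x-\mu_0\|^2\le d/n_t$. The angle $\varphi$ between them satisfies $\varphi/\pi\le\|\bar x-\mu_0\|/\|\mu_0\|$.

Classify by the sign of $\langle\bar x,\cdot\rangle$, oriented to agree with the label of the source member of the pair. The orientation is wrong with probability $\varphi/\pi$. Otherwise the risk is at most $\frac32\varphi/\pi$. The expected risk is thus at most
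$$\frac52\sqrt{\frac{\pi d}{2s^2n_t}}\le4\sqrt{\frac d{s^2n_t}}.$$

*(ii)* Given the pairs, $\theta=\theta_0+\beta u$, where $\theta_0$ and $\beta$ are known and $u$ is uniform on the unit sphere of a subspace of dimension $d'=d-n_p\ge0.98d$. Since $\mathbb E[1-\beta^2]=n_p/d$, we have $\beta^2\ge\frac12$ with probability at least $0.96$. Condition on pairs for which this holds.

If one classifier has risk at most $1/20$ under both $\theta$ and $\theta'$, their angle is at most $\pi/5$. Then $\|u-u'\|\le\sqrt2\pi/5<1$. Each classifier therefore succeeds only for $u$ in a cap $\{\langle u,u'\rangle\ge\frac12\}$. Such a cap has measure at most $e^{-d'/8}$ (Ball, 1997).

The mutual information between $u$ and the target sample is at most $n_t\,\chi^2(Q_q\,\|\,N(0,I_d))=n_ts^2$. By Fano's inequality, the conditional probability of success is at most $8(n_ts^2+\log2)/d'<0.3$. The probability of failure is at least $0.96\times0.7>\frac12$. ∎
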